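# The Signal Strength Threshold of $\ell_1$-$\ell_q$ Regularized Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how large the relevant groups must be for $\ell_1$-$\ell_q$ regularized regression to select them. Liu and Zhang (2008) gave a sufficient condition for fixed designs with growing group sizes. For every $1\le q\le\infty$, and every fixed design whose relevant columns are linearly independent, we identify a critical signal strength. Uniform selection consistency fails below it, and holds above twice it once false selections are controlled. Under the tuning of Liu and Zhang the factor two becomes $1+o(1)$. For every $q>1$ we then find the worst-case order of the threshold in terms of the group size $d$, the number of groups $p$ and an irrepresentability constant $\theta$. For the group Lasso it is $\theta\sqrt d+(d\log p)^{1/4}+\sqrt{\log p}$ in units of $\sigma/\sqrt n$, which can be far below the error of estimating one group. For $q\ge2$ we also determine for which $\theta$ the estimator attains the minimax selection rate.

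**Keywords:** $\ell_1$-$\ell_q$ regularization, variable selection consistency, irrepresentable condition, minimax rates, group Lasso, iCAP

## 1 Introduction

Suppose that
$$Y=X\beta^*+\epsilon=\sum_{j=1}^pX_j\beta_j^*+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),$$
where $X_j$ is a fixed $n\times d_j$ matrix. Put $m=\sum_jd_j$, $\bar d=\max_jd_j$ and $S(\beta)=\{j:\beta_j\neq0\}$. The goal is to recover $S=S(\beta^*)$, whose size is $s$, with $1\le s<p$. The $\ell_1$-$\ell_q$ estimator minimizes
$$\frac1{2n}\|Y-X\beta\|_2^2+\sum_{j=1}^p\lambda_j\|\beta_j\|_q,\qquad\lambda_j>0.\tag{1}$$
It is the Lasso for $q=1$, the group Lasso for $q=2$ and the iCAP estimator for $q=\infty$. Throughout, $r$ is the exponent conjugate to $q$. Signal strengths and penalties are quoted in units of $\sigma/\sqrt n$, and $\Sigma=X^TX/n$.

Selection by the Lasso is governed by the irrepresentable condition (Meinshausen and Bühlmann, 2006; Zhao and Yu, 2006; Wainwright, 2009). Liu and Zhang (2008) treat all $q$, with $\lambda_j=\lambda d_j^{1/r}$ and $\lambda^2/\log((p-s)\bar d)\to\infty$. Their selection theorem assumes an irrepresentable condition and $\Lambda_{\min}(\Sigma_{SS})\ge C_{\min}>0$, and it requires
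$$\min_{j\in S}\|\beta_j^*\|_\infty\gg\sqrt{\log(s\bar d)}+\lambda\bar d^{1/r}\|\Sigma_{SS}^{-1}\|_{\infty,\infty}.\tag{2}$$

Later work lowered this requirement for particular $q$ and groups of size $d$. For $q=\infty$ and multi-task designs, Negahban and Wainwright (2011) need $\|\beta_j^*\|_\infty\gtrsim d+\sqrt{d\log p}$. For a thresholded group Lasso under a coherence condition, Lounici et al. (2011) need $\|\beta_j^*\|_2\gtrsim\sqrt{d+\log p}$. The greedy method of Qian et al. (2019) works at the same level. All of these conditions place the signal above the estimation error. The sharp thresholds of Negahban and Wainwright (2011) and Obozinski et al. (2011) answer a different question, namely the sample size needed under Gaussian random designs.

With an orthogonal design, a group can be selected even when it cannot be estimated. Kolar et al. (2011) showed this for the group Lasso. Butucea et al. (2023) proved that the minimax Euclidean threshold in that model has order $(d\log p)^{1/4}+\sqrt{\log p}$. We know of no published result that locates the threshold of (1) for correlated designs with large groups.

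This paper gives such a result. Theorem 1 replaces (2) by matching necessary and sufficient conditions for each design. Theorems 2 and 3 evaluate the worst-case threshold for every $q>1$. Theorem 4 shows what another selector can achieve under the same two design hypotheses.

Section 2 reduces selection to one test per group. Section 3 proves the main theorem, Section 4 derives the rates, and Section 5 treats minimax selection. Section 6 lists the limitations.

## 2 $\ell_1$-$\ell_q$ Regularized Regression

Replace $X$, $Y$, $\beta$ and $\lambda_j$ by $X/\sqrt n$, $Y/\sigma$, $\sqrt n\beta/\sigma$ and $\sqrt n\lambda_j/\sigma$. From now on $\epsilon\sim N(0,I)$, $\Sigma=X^TX$, and the loss in (1) is $\frac12\|Y-X\beta\|_2^2$. We always assume that $X_S$ has full column rank.

For a set $T$ of groups, let $P_T$ be the orthogonal projection onto the range of $X_T$, and let
$$K_T=\{(u_l)_{l\in T}:\|u_l\|_r\le\lambda_l\text{ for all }l\in T\}.$$
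For $T\subseteq S$, let $\hat\beta^T$ be the unique minimizer of (1) that uses only the groups in $T$. Put $\hat u^T=X_T^T(Y-X_T\hat\beta^T)$, and let $\tilde\beta$ be the least squares estimator on $T$.

The KKT conditions say that $\hat u^T$ maximizes $\langle\cdot,\hat\beta^T\rangle$ over $K_T$. Since $\hat\beta^T=\tilde\beta-\Sigma_{TT}^{-1}\hat u^T$, this means
$$\hat u^T=\arg\max_{u\in K_T}\Big\{\langle u,\tilde\beta\rangle-\tfrac12\langle u,\Sigma_{TT}^{-1}u\rangle\Big\}.\tag{3}$$

For each group $j$, relevant or not, put $S_j=S\setminus\{j\}$ and
$$H_j=X_j^T(I-P_{S_j})X_j,\qquad B_j=\Sigma_{jS_j}\Sigma_{S_jS_j}^{-1},\qquad Z_j=X_j^T(I-P_{S_j})\epsilon\sim N(0,H_j),$$
$$\theta_j=\lambda_j^{-1}\max_{u\in K_{S_j}}\|B_ju\|_r.$$
Terms indexed by an empty set are zero. The inequality $\max_{k\notin S}\theta_k\le1-\delta$ is the block form of the irrepresentable condition; compare Lee et al. (2015). For $j\in S$ the matrix $H_j$ is invertible, and block inversion gives
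$$(\Sigma_{SS}^{-1}w)_j=H_j^{-1}(w_j-B_jw_{S_j}).\tag{4}$$

Let $\mathcal E$ be the event that some minimizer $\hat\beta$ of (1) has $S(\hat\beta)=S$.

**Proposition 1.** *Let $W_j=H_j\beta_j^*+B_j\hat u^{S_j}+Z_j$. Then $\mathcal E$ occurs if and only if*
$$\|W_j\|_r>\lambda_j\ \text{ for all }j\in S,\qquad \|W_k\|_r\le\lambda_k\ \text{ for all }k\notin S.$$
*Each $Z_j$ is independent of $\hat u^{S_j}$, and $(Z_k)_{k\notin S}$ is independent of $\hat u^S$. If $\theta_k<1$ for all $k\notin S$, then the minimizer is almost surely unique on $\mathcal E$.*

**Remark.** For $k\notin S$ this is the witness construction of Wainwright (2009). Leaving out a relevant variable is a device of Meinshausen and Bühlmann (2006).

**Proof:** The residual of $\hat\beta^{S_j}$ is $(I-P_{S_j})Y+X_{S_j}\Sigma_{S_jS_j}^{-1}\hat u^{S_j}$. Multiplying it by $X_j^T$ gives $W_j$. By (3), $\hat u^{S_j}$ depends on $\epsilon$ only through $P_{S_j}\epsilon$, which proves independence.

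A minimizer supported in $S$ must equal $\hat\beta^S$. By the KKT conditions, $\hat\beta^S$ is a global minimizer exactly when $\|W_k\|_r\le\lambda_k$ for all $k\notin S$. For $j\in S$, we have $\hat\beta_j^S=0$ exactly when $\hat\beta^{S_j}$ solves the problem on $S$, that is, when $\|W_j\|_r\le\lambda_j$.

If $\theta_k<1$, the convex function $z\mapsto\|B_k\hat u^S+z\|_r$ is below $\lambda_k$ at the origin. It therefore equals $\lambda_k$ at most once on each ray, so $\mathbb P(\|W_k\|_r=\lambda_k)=0$. All minimizers have the same residual, so the strict inequalities force all of them to vanish off $S$. $\Box$

The next proposition says that strong signals can push $\hat u^T$ to any extreme point of $K_T$. A related large-signal limit appears in Bellec (2018).

**Proposition 2.** *Let $T\subseteq S$ and let $u$ be an extreme point of $K_T$. There is a vector $x$ with nonzero blocks such that, if $\beta_T^*=tx$ and the other blocks are fixed, then $\hat u^T\to u$ as $t\to\infty$, for every $\epsilon$. If all penalties are multiplied by $\gamma$, then $\hat u^T/\gamma\to u$ uniformly over bounded sets of $\gamma>0$.*

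**Proof:** An $\ell_r$ ball is strictly convex or a polytope. Hence each $u_l$ is the unique maximizer over its ball of some $\langle\cdot,x_l\rangle$ with $x_l\ne0$. We have $\tilde\beta=tx+w$, where $w$ does not depend on $t$. Comparing $\hat u^T$ with $\gamma u$ in (3) gives
$$0\le\langle u-\hat u^T/\gamma,\,x\rangle=O(1/t),$$
uniformly for bounded $\gamma$. Compactness of $K_T$ finishes the proof. $\Box$

**Definition 1.** Fix any norm $\|\cdot\|$ on each $\mathbb R^{d_j}$. The selection risk at signal strength $\rho>0$ is
$$R(\rho)=\sup\Big\{\mathbb P_{\beta^*}(\mathcal E^c):\ S(\beta^*)=S,\ \min_{j\in S}\|\beta_j^*\|\ge\rho\Big\}.$$

The table summarizes the results. The quantities $\rho_c$ and $\psi$ are defined in (5) and (7).

| Setting | Threshold | |
|---|---|---|
| Each design, $1\le q\le\infty$ | between $\rho_c$ and $2\rho_c$ | Theorem 1 |
| Worst case under Assumption 1, $q>1$ | $\asymp\theta^{\min(r/2,\,2/r)}d^{1/r}+\psi(\log p)$ | Theorems 2, 3 |
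| Best selector under Assumption 1, $q\ge2$ | $\asymp\psi(\log p)$ | Theorems 3, 4 |

## 3 Variable Selection Consistency

Let $\Phi$ be the standard normal distribution function. False selections are measured by
$$\alpha_0=\sup_{u\in K_S}\mathbb P\big(\|B_ku+Z_k\|_r>\lambda_k\text{ for some }k\notin S\big).$$
For $j\in S$ put
$$z_j=\Phi^{-1}\big(\mathbb P(\|Z_j\|_r\le\lambda_j)\big),\qquad V_j=\big\{v:\mathbb P(\|v+Z_j\|_r\le\lambda_j)\ge\tfrac12\big\}.$$
The inequality $z_j>0$ says only that $\lambda_j$ exceeds the median of $\|Z_j\|_r$. When it holds, $V_j$ is a compact neighborhood of the origin. The *critical signal strength* is
$$\rho_c=\max_{j\in S}\ \max_{v\in V_j,\ u\in K_{S_j}}\big\|H_j^{-1}(v-B_ju)\big\|.\tag{5}$$

**Theorem 1.** *Let $1\le q\le\infty$, and let the design, the group sizes and the penalties be arbitrary. Then $R(\rho)\ge\alpha_0$ for every $\rho$. If $z_j>0$ for all $j\in S$, then for every $\eta>0$,*
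$$R(\rho)\ge\tfrac12\quad\text{if }\rho\le\rho_c,\qquad\qquad R(\rho)\le\alpha_0+\sum_{j\in S}\Phi(-\eta z_j)\quad\text{if }\rho>(1+\eta)\rho_c.$$

**Remark.** First, consider a sequence of problems with $\sum_{j\in S}\mathbb P(\|Z_j\|_r>\lambda_j)\to0$. Then $R(\rho)\to0$ requires $\alpha_0\to0$ and, eventually, $\rho>\rho_c$. Taking $\eta=1$ shows that $\alpha_0\to0$ and $\rho>2\rho_c$ suffice. If $\min_jz_j^2/\log(2s)\to\infty$, the factor two improves to $1+o(1)$.

Second, $V_j$ can be much smaller than the ball of radius $\lambda_j$, because the noise helps a weak group to cross its threshold. Let $q=2$ and $\Sigma_{jj}\preceq I$. By the Gaussian Poincaré inequality, $\|v+Z_j\|_2$ has variance at most one. Its median is therefore within $2$ of its root mean square, and
$$\{v:\|v\|_2^2+\operatorname{tr}H_j\le(\lambda_j-2)_+^2\}\subseteq V_j\subseteq\{v:\|v\|_2^2+\operatorname{tr}H_j\le(\lambda_j+2)^2\}.\tag{6}$$

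Finally, if $\theta_k>1$ for some $k\notin S$, then $\alpha_0\ge1/2$ by the symmetry of $Z_k$. Liu and Zhang state their irrepresentable condition with the ordinary operator norm $\|B_k\|_{r,r}$. For $q>1$ it has to be replaced by the block form. To see this, take mutually orthogonal $n\times d$ blocks $X_1,\dots,X_s,E$ with orthonormal columns, and set
$$X_{s+1}=\frac2s\sum_{j\le s}X_j+\sqrt{1-4/s}\,E.$$
For large $s$ we have $\|B_{s+1}\|_{r,r}=2s^{-1/r}<1$. Yet $\theta_{s+1}=2$, so $R(\rho)\ge1/2$ for every $\rho$ and every common penalty.

**Proof:** We begin with the upper bound. By Proposition 1 and conditioning on $\hat u^S$, the conditions for $k\notin S$ fail with probability at most $\alpha_0$.

Ehrhard (1983) proved that, for a standard Gaussian vector $G$, convex sets $A,A'$ and $t\in[0,1]$,
$$\Phi^{-1}\big(\mathbb P(G\in tA+(1-t)A')\big)\ge t\,\Phi^{-1}(\mathbb P(G\in A))+(1-t)\,\Phi^{-1}(\mathbb P(G\in A')).$$
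Fix $j\in S$ and apply this to the sets $\{g:\|v+H_j^{1/2}g\|_r\le\lambda_j\}$. It follows that
$$f(v)=\Phi^{-1}\big(\mathbb P(\|v+Z_j\|_r\le\lambda_j)\big)$$
is concave. Note that $f(0)=z_j$ and $V_j=\{f\ge0\}$.

Suppose $\|\beta_j^*\|>(1+\eta)\rho_c$. Condition on $\hat u^{S_j}=u$ and put $v=H_j\beta_j^*+B_ju$. Then
$$\frac{\beta_j^*}{1+\eta}=H_j^{-1}\Big(\frac v{1+\eta}-B_j\frac u{1+\eta}\Big),\qquad\frac u{1+\eta}\in K_{S_j}.$$
By (5), $v/(1+\eta)\notin V_j$. Concavity gives
$$0>f\Big(\frac v{1+\eta}\Big)\ge\frac{f(v)+\eta z_j}{1+\eta}.$$
So $f(v)<-\eta z_j$, and by independence $\mathbb P(\|W_j\|_r\le\lambda_j)\le\Phi(-\eta z_j)$. Summing over $j\in S$ proves the upper bound.

Next we show that $R(\rho)\ge\alpha_0$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so
$$u\mapsto\mathbb P(\|B_ku+Z_k\|_r\le\lambda_k\text{ for all }k\notin S)$$
is log-concave. The supremum defining $\alpha_0$ may therefore be restricted to extreme points of $K_S$. Given such a point $u$, take $\beta_S^*=tx$ as in Proposition 2. For large $t$ all its blocks have norm at least $\rho$, and $W_k\to B_ku+Z_k$. Fatou's lemma gives the claim.

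Lastly, let $\rho\le\rho_c$, and let $(j,v,u)$ attain the maximum in (5). By convexity we may take $u$ to be an extreme point. Set $\beta_j^*=H_j^{-1}(v-B_ju)$, which has norm $\rho_c$, and set $\beta^*_{S_j}=tx$ as in Proposition 2. Then $W_j\to v+Z_j$. Since $Z_j$ has a density, Fatou's lemma gives
$$R(\rho)\ge\mathbb P(\|v+Z_j\|_r<\lambda_j)\ge\tfrac12.\qquad\Box$$

In the setting of Liu and Zhang the threshold has a closed form.

**Corollary 1.** *Let the columns of $X$ have unit norm, let $\lambda_j=\lambda d_j^{1/r}$, and let $\|\cdot\|=\|\cdot\|_\infty$. Assume $\theta_k\le1-\delta$ for all $k\notin S$. Write $(\Sigma_{SS}^{-1})_{i,l}$ for the part of row $i$ that belongs to group $l$, and put*
$$\bar\rho=\lambda\max_i\sum_{l\in S}d_l^{1/r}\big\|(\Sigma_{SS}^{-1})_{i,l}\big\|_q\ \le\ \lambda\bar d^{1/r}\|\Sigma_{SS}^{-1}\|_{\infty,\infty}.$$

*(a) If $0<\alpha<1/2$ and $\delta\lambda\ge\sqrt{2\log(2m/\alpha)}$, then $R(\rho)\le\alpha$ for all $\rho>2\bar\rho$.*

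*(b) If $\delta$ is fixed and $\lambda^2/\log(p\bar d)\to\infty$, then for each $\eta\in(0,1)$ we have $R((1+\eta)\bar\rho)\to0$ and $\liminf R((1-\eta)\bar\rho)\ge1/2$.*

**Proof:** For every $j$ and $t>0$,
$$\mathbb P(\|Z_j\|_r>td_j^{1/r})\le\mathbb P(\|Z_j\|_\infty>t)\le2d_je^{-t^2/2}.$$
Hence $\alpha_0+\sum_{j\in S}\Phi(-z_j)\le2me^{-\delta^2\lambda^2/2}$.

If $\|v\|_r>\lambda_j$, the set $\{z:\|v+z\|_r\le\lambda_j\}$ is strictly separated from the origin, so $v\notin V_j$. By (4) and duality,
$$\rho_c\le\max_{w\in K_S}\|\Sigma_{SS}^{-1}w\|_\infty=\bar\rho.$$
Theorem 1 with $\eta=1$ now gives (a).

The tail bound also shows that $V_j$ contains the $\ell_r$ ball of radius $(\lambda-\sqrt{2\log(4\bar d)})d_j^{1/r}$. So in (b) we have $\rho_c/\bar\rho\to1$. Eventually $z_j\ge\lambda/2$ for all $j\in S$, and $s\Phi(-\eta\lambda/2)\to0$. Theorem 1 gives (b). $\Box$

## 4 Rates for the Critical Signal Strength

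We now tune the penalty close to the noise level and evaluate the threshold. In this section $1<q\le\infty$, and signals are measured in the norm $\|\cdot\|_r$. The positive constants $c,C,C_1,C_2,C_3$ depend only on $q$ and $\delta$.

**Assumption 1.** Every group has size $d$, the same penalty $\lambda_j=\lambda$, and $\Sigma_{jj}=I$. Moreover, $\theta_j\le\theta\le1-\delta$ for all $j=1,\dots,p$.

**Remark.** Here $\theta_j$ does not depend on $\lambda$. The bound for $j\in S$ plays the role of the factor $\|\Sigma_{SS}^{-1}\|_{\infty,\infty}$ in (2). If $\|\Sigma_{kl}\|_{r,r}\le\mu<1/(2s-1)$ for all $k\ne l$, a Neumann series gives $\theta_j\le s\mu/(1-(s-1)\mu)<1$.

For $L\ge1$ put $\nu=\min(r/2,2/r)$ and
$$\psi(L)=\begin{cases}d^{1/r-1/2}\big\{(dL)^{1/4}+L^{1/2}\big\},&r\le2,\\[2pt](dL)^{1/(2r)}+L^{1/2},&r\ge2.\end{cases}\tag{7}$$
The proofs also use
$$\tau=d^{(1/r-1/2)_+}\sqrt L,\qquad\Delta=\sqrt{dL}+\tau^r,\qquad D=\theta^{\min(r,2)}d.$$
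For $\xi\sim N(0,1)$ let
$$\mu_r=\mathbb E|\xi|^r,\qquad\varphi(x)=\mathbb E|x+\xi|^r-\mu_r,\qquad F(v)=\sum_{i=1}^d\varphi(v_i).$$
The function $\varphi$ is smooth, even and convex. It satisfies $\varphi(0)=0$, $\varphi''(0)=r\mu_r$, and $\varphi(x)\sim|x|^r$ at infinity. Thus
$$\varphi(x)\asymp\min(x^2,|x|^r)\quad(r\le2),\qquad\varphi(x)\asymp x^2+|x|^r\quad(r\ge2).\tag{8}$$

We need two lemmas. Functions of the form (8) govern the power of $\ell_r$-norm tests (Kock and Preinerstorfer, 2023). The gradient method in Lemma 2 follows Paouris et al. (2017).

**Lemma 1.** *Under Assumption 1, $\|I-H_j\|_{r,r}\le\theta^2$ for $j\in S$. Consequently the diagonal entries of $H_j$ are at least $1-\theta^2$, $\|H_j^{-1}\|_{r,r}\le(1-\theta^2)^{-1}$, and $\Lambda_{\min}(\Sigma_{SS})\ge1-\theta$.*

**Proof:** Let $\|x\|_r=1$ and $M=\max_{l\in S_j}\|\Sigma_{lj}x\|_r$. For $l\in S_j$ we have $\Sigma_{lj}=B_l\Sigma_{S_lj}$. So $M\le\theta\max(1,M)$, and hence $M\le\theta$. The identity $I-H_j=B_j\Sigma_{S_jj}$ gives the first claim, and the next two follow from it.

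By (4), $\Sigma_{SS}^{-1}$ has operator norm at most $(1+\theta)/(1-\theta^2)$ for the norm $\max_j\|w_j\|_r$. This bounds its eigenvalues. $\Box$

**Lemma 2.** *Let $Z\sim N(0,H)$ in $\mathbb R^d$, where $H\preceq I$ and all diagonal entries of $H$ are at least $h\ge0$. For every $v$,*
$$h^{r/2}(\mu_rd+F(v))\le\mathbb E\|v+Z\|_r^r\le\mu_rd+F(v).\tag{9}$$
*For every $\omega>0$ there is $C_\omega$, depending only on $\omega$ and $r$, such that with probability at least $1-e^{-L}$,*
$$\big|\|v+Z\|_r^r-\mathbb E\|v+Z\|_r^r\big|\le\omega F(v)+C_\omega\Delta.\tag{10}$$

**Proof:** The quantity $\mathbb E|x+t\xi|^r$ is nondecreasing in $t\ge0$ and in $|x|$. Together with scaling, this gives (9).

The Maurey–Pisier inequality (Pisier, 1986) states that, for locally Lipschitz $g$, standard Gaussian $G$ and $k\ge1$,
$$\big(\mathbb E|g(G)-\mathbb Eg(G)|^k\big)^{1/k}\le C\sqrt k\,\big(\mathbb E\|\nabla g(G)\|_2^k\big)^{1/k}.$$
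Take $Z=H^{1/2}G$ and $g(G)=\|v+Z\|_r^r$. Then $\|\nabla g\|_2^2\le r^2\sum_i|v_i+Z_i|^{2r-2}$.

If $r\le2$, Hölder's inequality gives $\|\nabla g\|_2\le rd^{1/r-1/2}(\|v\|_r+\|Z\|_r)^{r-1}$. The map $G\mapsto\|Z\|_r$ is $d^{1/r-1/2}$-Lipschitz with mean at most $d^{1/r}$. Hence $(\mathbb E\|Z\|_r^L)^{1/L}\le d^{1/r}+C\tau$.

If $r\ge2$, then $\|\nabla g\|_2\le r(\|v\|_r+\|Z\|_{2r-2})^{r-1}$. The map $G\mapsto\|Z\|_{2r-2}$ is $1$-Lipschitz, so its moment norm of order $L(r-1)$ is at most $C(d^{1/(2r-2)}+\sqrt L)$.

In both cases, $k=L$ and Markov's inequality bound the deviation by $C(\Delta+\tau\|v\|_r^{r-1})$ with probability at least $1-e^{-L}$. By (8), $\|v\|_r^r\le CF(v)$ when $r\ge2$. When $r\le2$, we have $\|v\|_r^r\le d+CF(v)$ and $\tau d^{1-1/r}=\sqrt{dL}$. Young's inequality, applied to $\tau F(v)^{1-1/r}$, gives (10). $\Box$

### 4.1 Upper Bound

**Theorem 2.** *There are $C_1,C_2$ with the following property. Under Assumption 1, let $L\ge1$ and $\lambda^r=\mu_rd+C_1(D+\Delta)$. Then*
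$$R(\rho)\le pe^{-L}\qquad\text{for all}\quad\rho\ge C_2\big\{\theta^\nu d^{1/r}+\psi(L)\big\}.$$

**Remark.** Take $L=2\log p$. The conditions for the group Lasso and for iCAP are, respectively,
$$\|\beta_j^*\|_2\gtrsim\theta\sqrt d+(d\log p)^{1/4}+\sqrt{\log p},$$
$$\|\beta_j^*\|_1\gtrsim\sqrt\theta\,d+d^{3/4}(\log p)^{1/4}+\sqrt{d\log p}.$$
These levels never exceed the orders $\sqrt{d+\log p}$ and $d+\sqrt{d\log p}$ quoted in Section 1. They have smaller order whenever $\theta\to0$ and $d/\log p\to\infty$.

**Proof:** Write $\Xi=D+\Delta$. We first show that, for $C_1$ large enough,
$$\mathbb P(\|a+Z_j\|_r>\lambda)\le e^{-L}\quad\text{for every }j\text{ and every }a\text{ with }\|a\|_r\le\theta\lambda.\tag{11}$$

By (8), $F(a)\le C\theta^{\min(r,2)}\lambda^r$. For $r\ge2$ this uses $\|a\|_2^2\le d^{1-2/r}\|a\|_r^2$ and $\lambda^r\ge\mu_rd$. So, by Lemma 2, with probability at least $1-e^{-L}$,
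$$\|a+Z_j\|_r^r\le\mu_rd+C\Delta+\zeta\lambda^r,\qquad\zeta=C\theta^{\min(r,2)},$$
where $C$ does not depend on $C_1$.

If $\zeta\le1/2$, then (11) holds once $\lambda^r\ge(1+2\zeta)(\mu_rd+C\Delta)$. If $\zeta>1/2$, then $D\ge cd$. In that case the triangle inequality and Lemma 2 with $v=0$ give (11) once $\lambda^r\ge\delta^{-r}(\mu_rd+C\Delta)$. A large $C_1$ covers both cases.

It follows that $z_j>0$ for $j\in S$ and that $\alpha_0+\sum_{j\in S}\Phi(-z_j)\le pe^{-L}$. By Theorem 1 it remains to show that $\rho_c\le CQ$, where $Q=\theta^\nu d^{1/r}+\psi(L)$.

Let $v\in V_j$. The event (10) has probability greater than $1/2$, so it intersects $\{\|v+Z_j\|_r\le\lambda\}$. Lemmas 1 and 2, with $\omega=\delta^{r/2}/2$, give
$$\lambda^r\ge(1-\theta^2)^{r/2}(\mu_rd+F(v))-\omega F(v)-C\Delta\ge\mu_rd-C\theta^2d+\omega F(v)-C\Delta.$$
Hence $F(v)\le C\Xi$.

If $r\ge2$, then $\|v\|_r\le C\Xi^{1/r}\le CQ$. If $r\le2$, separate the coordinates of $v$ that exceed one in absolute value from the others. By (8),
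$$\|v\|_r\le C\big(\Xi^{1/r}+d^{1/r-1/2}\Xi^{1/2}\big)=Cd^{1/r}\big\{(\Xi/d)^{1/r}+(\Xi/d)^{1/2}\big\}.$$
Here $\Xi/d=\theta^r+(L/d)^{1/2}+(L/d)^{r/2}$. All resulting exponents of $L/d$ lie in $[1/4,1/2]$, and $\theta\le\theta^{r/2}$. So again $\|v\|_r\le CQ$.

Finally, $\theta\lambda\le C(\theta d^{1/r}+\Xi^{1/r})\le CQ$. Lemma 1 and (5) give $\rho_c\le(CQ+\theta\lambda)/(1-\theta^2)\le CQ$. $\Box$

### 4.2 Lower Bounds

**Theorem 3.** *(a) Take any design with groups of size $d$ and $\Sigma_{jj}=I$. Let $S_0$ be a set of $s-1$ groups, and suppose $N=p-s+1\ge3$. For every selector $\hat S$ there are $k\notin S_0$ and $\beta^*$ with support $S=S_0\cup\{k\}$ such that*
$$\min_{j\in S}\|\beta_j^*\|_r\ge c\,\psi(\log N),\qquad\mathbb P(\hat S=S)\le N^{-1/4}.$$

*(b) There is $C_3$ with the following property. Let $s\ge2$, $n\ge(s+1)d$, $\theta\le1-\delta$, $L\ge1$ and $D\ge C_3\Delta$. Then there are a design satisfying Assumption 1 and a $\beta^*$ with $\min_{j\in S}\|\beta_j^*\|_r\ge c\,\theta^\nu d^{1/r}$ such that, with probability at least $1-3e^{-L}$, no $\lambda>0$ yields a minimizer with support $S$.*

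**Remark.** An orthogonal design satisfies Assumption 1 for every support, so (a) applies within that class. If $D<C_3\Delta$, then $\theta^\nu d^{1/r}\le C\psi(L)$. Therefore, for $2\le s\le p/2$ and $p\to\infty$, the worst-case threshold over designs satisfying Assumption 1 has the exact order
$$\theta^\nu d^{1/r}+\psi(\log p),$$
even if $\lambda$ is chosen from the data.

Part (a) uses standard priors from signal detection (Baraud, 2002; Ingster and Suslina, 2003). For $q=2$ and orthogonal designs its rate is due to Butucea et al. (2023).

**Proof:** (a) Put $L=\log N$, and fix large coefficients on $S_0$. Let $\mathbb Q$ be the law of $Y$ when all other coefficients vanish. Let $\mathbb P_k$ be its law when, in addition, $\beta_k^*=b$ is drawn from a prior. For an independent copy $b'$,
$$\mathbb E_{\mathbb Q}(d\mathbb P_k/d\mathbb Q)^2=\mathbb Ee^{\langle b,b'\rangle}.$$
Suppose this is at most $e^{L/2}$. The events $A_k=\{\hat S=S_0\cup\{k\}\}$ are disjoint, so two applications of Cauchy–Schwarz give
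$$\frac1N\sum_k\mathbb P_k(A_k)\le N^{-3/4}\sum_k\mathbb Q(A_k)^{1/2}\le N^{-1/4}.$$

First take a fixed $b$ with $\|b\|_2^2=L/2$. Give it equal coordinates if $r\le2$, and a single nonzero coordinate otherwise. Then $\|b\|_r=\tau/\sqrt2$. This yields the second term of (7), which is the larger one when $L>d$.

Now let $L\le d$. Put $J=d$ if $r\le2$, and $J=\lceil\sqrt{dL}\rceil$ otherwise. Define $t>0$ by $t^4=dL/(4J^2)\le1$. Form $J$ disjoint sets of $\lfloor d/J\rfloor$ coordinates. Independently in each set, give one uniformly chosen coordinate the value $\pm t$ with a random sign. All other coordinates are zero. Then
$$\mathbb Ee^{\langle b,b'\rangle}=\Big(1+\frac{\cosh(t^2)-1}{\lfloor d/J\rfloor}\Big)^J\le e^{2J^2t^4/d}=e^{L/2}.$$
The norm $\|b\|_r=tJ^{1/r}$ has the order of the first term of (7).

(b) We use a strong group to force a large $\lambda$, which then removes a weak group. Let $e=e_1$ if $r\le2$, and $e=d^{-1/2}\mathbf 1$ otherwise. Put $A=\theta ee^T$ and $g=e/\|e\|_r$. Then $\|A\|_{r,r}=\theta$, $Ag=\theta g$, and $g$ is an extreme point of the unit $\ell_r$ ball.

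Take mutually orthogonal blocks $X_1,\dots,X_s,E$ with orthonormal columns. Let $S=\{1,\dots,s\}$ and
$$X_k=X_1A+E(I-A^2)^{1/2}\qquad(k>s).$$
Assumption 1 holds, and $H_k=I-\theta^2ee^T$ for $k>s$.

For a small constant $\gamma\in(0,1)$, let $b=\gamma\theta^{r/2}\mathbf 1$ if $r\le2$, and $b=\gamma D^{1/r}e_1$ otherwise. Then $\|b\|_r=\gamma\theta^\nu d^{1/r}$ and, by (8), $F(b)\le C(1+\gamma^2D)$. Set $\beta_2^*=\dots=\beta_s^*=b$. Set $\beta_1^*=tx$, where $x$ is the vector that Proposition 2 associates with $g$.

Put $\Lambda=\|b+Z_2\|_r=\|W_2\|_r$. Since $\Delta\le d/C_3$, Lemma 2 shows that for large $C_3$, with probability at least $1-e^{-L}$,
$$\mu_rd/2\le\Lambda^r\le\mu_rd+C\gamma^2D+C\Delta.\tag{12}$$
Fix $k>s$. Then $Z_k$ is independent of $Z_2$. Condition on a value of $Z_2$ satisfying (12), and put $v=\theta\Lambda g$. We claim that
$$F(v)\ge cD,\qquad\mathbb E\|v+Z_k\|_r^r\ge\mu_rd+cF(v)-C,$$
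with constants that do not depend on $\gamma$.

If $r\le2$, then $|v_1|^r\ge\mu_rD/2\ge1$, so $F(v)\asymp|v_1|^r$. The expectation is at least $\mu_r(d-1)+|v_1|^r$. If $r>2$, then $F(v)\ge c\theta^2\Lambda^2d^{1-2/r}\ge cD$, and (9) applies with $h=1-\theta^2/d$. This proves the claim.

By (10), with conditional probability at least $1-e^{-L}$,
$$\|v+Z_k\|_r^r\ge\mu_rd+cD-C\Delta>\Lambda^r,$$
provided $\gamma$ is small and $C_3$ is large. Thus $\kappa=\|v+Z_k\|_r-\Lambda$ is positive with probability at least $1-2e^{-L}$. This event does not depend on $t$.

On this event, every $\lambda\ge\Lambda$ violates the condition of Proposition 1 for group 2. For $\lambda<\Lambda$,
$$\|\theta\lambda g+Z_k\|_r\ge\Lambda+\kappa-\theta(\Lambda-\lambda)\ge\lambda+\kappa.$$
The relevant groups are orthogonal, so $W_k=A\hat u^{\{1\}}+Z_k$. By Proposition 2, $W_k\to\theta\lambda g+Z_k$ uniformly in $\lambda<\Lambda$ as $t\to\infty$. For all large $t$, every $\lambda<\Lambda$ therefore violates the condition for group $k$. Hence some finite $t$ gives failure at all $\lambda$ with probability at least $1-3e^{-L}$. $\Box$

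For the group Lasso with large groups, Theorem 1 also gives the leading constant.

**Corollary 2.** *Let $q=2$ and $s\ge3$. Fix $\theta,\eta\in(0,1)$, let $d/\log p\to\infty$, and put*
$$\rho^\circ=\frac{\theta\big(1+\sqrt{2-\theta^2}\big)}{(1-\theta^2)^{3/2}}\sqrt d.$$
*Some choice of $\lambda$ gives $R((1+\eta)\rho^\circ)\to0$ uniformly over designs satisfying Assumption 1. For some such designs, eventually $R((1-\eta)\rho^\circ)\ge1/2$ for every $\lambda$.*

**Proof:** Let $\lambda_0^2=d/(1-\theta^2)$, and let $\gamma>0$ be small. Define
$$\rho_\pm(\lambda)=\frac{\theta\lambda+\sqrt{(\lambda\pm2)^2-(1-\theta^2)d}}{1-\theta^2},$$
so that $\rho_\pm(\lambda_0)/\rho^\circ\to1$.

Take $\lambda=(1+\gamma)\lambda_0$. For $\|a\|_2\le\theta\lambda$,
$$\mathbb E\|a+Z_j\|_2\le\sqrt{\theta^2\lambda^2+d}\le\lambda-c_\gamma\sqrt d.$$
Gaussian concentration gives $\alpha_0\to0$ and $z_j\ge c'_\gamma\sqrt d$. By (6) and Lemma 1, $\rho_c\le\rho_+(\lambda)$. Theorem 1 gives the first claim.

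For the second, modify the design of Theorem 3(b) so that $\Sigma_{23}=\theta I$. Assumption 1 still holds. If $\lambda\le(1-\gamma)\lambda_0$, then eventually
$$\mathbb E\|\theta\lambda e_1+Z_k\|_2^2=\theta^2\lambda^2+d-\theta^2>(\lambda+2)^2,$$
so $\alpha_0\ge1/2$ by the median bound behind (6). If $\lambda>(1-\gamma)\lambda_0$, then eventually all $z_j$ are positive. Since $H_2=(1-\theta^2)I$ and $B_2u=\theta u_3$, (6) gives $\rho_c\ge\rho_-(\lambda)\ge(1-\eta)\rho^\circ$. Theorem 1 applies in both cases. $\Box$

## 5 Minimax Selection

For $q\ge2$, the term $\theta^\nu d^{1/r}$ is a cost of the estimator (1), and another selector avoids it. We return to arbitrary designs, group sizes and $1\le q\le\infty$. The $\lambda_j$ now serve only as weights. If $X_T$ has full column rank, put
$$\theta(T)=\max_{k\notin T}\ \max_{u\in K_T}\ \lambda_k^{-1}\|\Sigma_{kT}\Sigma_{TT}^{-1}u\|_r.$$
Let $\mathcal T$ be the family of such sets with $\theta(T)\le1$. For $L\ge1$ and $\Delta_2=\sqrt{\bar dL}+L$, let $\hat S$ minimize
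$$\mathcal G(T)=\|(I-P_T)Y\|_2^2+\sum_{j\in T}d_j+7\Delta_2|T|\qquad\text{over }T\in\mathcal T.$$

**Theorem 4.** *Suppose $\theta(S)\le1-\delta$ and $\Lambda_{\min}(\Sigma_{SS})\ge C_{\min}$. If*
$$\min_{j\in S}\|\beta_j^*\|_2^2>\frac{26\,\Delta_2}{\delta\,C_{\min}},$$
*then $\mathbb P(\hat S\neq S)\le6pe^{-L}$.*

**Remark.** Under Assumption 1, Lemma 1 allows $C_{\min}=\delta$. If $q\ge2$, then $\|b\|_2\ge d^{1/2-1/r}\|b\|_r$, so $\|\beta_j^*\|_r\ge C\psi(L)$ suffices. This matches Theorem 3(a). For $q\ge2$, the estimator (1) thus attains the minimax order if and only if
$$\theta\lesssim\Big(\frac{\log p}d\Big)^{1/(2r)}.$$
For $1<q<2$, Theorems 2 and 3(a) show that it does so whenever $\theta\lesssim((\log p)/d)^{1/4}$.

The penalty in $\mathcal G$ is of the minimal type studied by Birgé and Massart (2007). The restriction to $\mathcal T$ matters, because the hypotheses allow two irrelevant groups to span a relevant one. The proof reads irrepresentability as a contraction property, as in Tropp (2004).

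**Proof:** We first show that every $T\in\mathcal T$ satisfies
$$E_T:=\|(I-P_T)X\beta^*\|_2^2\ge\delta C_{\min}\sum_{j\in S\setminus T}\|\beta_j^*\|_2^2.\tag{13}$$
Put $Q=I-P_{S\cap T}$, $\Pi_S=QP_S$ and $\Pi_T=QP_T$. These are orthogonal projections. Each $x$ in the range of $\Pi_S$ has a unique representation $x=QX_{S\setminus T}b$. Give it the norm $|x|=\sum_{j\in S\setminus T}\lambda_j\|b_j\|_q$, and norm the range of $\Pi_T$ in the same way.

We have $\Pi_Tx=QX_Tb'$, where $b'=\Sigma_{TT}^{-1}\Sigma_{T,S\setminus T}\,b$. By duality,
$$|\Pi_Tx|\le\sum_{l\in T}\lambda_l\|b_l'\|_q=\max_{u\in K_T}\sum_{j\in S\setminus T}\langle\Sigma_{jT}\Sigma_{TT}^{-1}u,b_j\rangle\le\theta(T)|x|.$$
The same bound holds with $S$ and $T$ exchanged. So on the range of $\Pi_S$, the operator $\Pi_S\Pi_T$ has spectral radius at most $1-\delta$. It is self-adjoint there, which gives $\|\Pi_Tx\|_2^2\le(1-\delta)\|x\|_2^2$.

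For $x=QX\beta^*$ we obtain $E_T=\|x\|_2^2-\|\Pi_Tx\|_2^2\ge\delta\|x\|_2^2$. Also $x=X_Sw$ for some $w$ that agrees with $\beta^*$ on $S\setminus T$. This proves (13).

Now fix $T\in\mathcal T$ with $T\ne S$. Put $k_1=|S\setminus T|$, $k_2=|T\setminus S|$ and $k=k_1+k_2$. The projections $M_1=P_{S\cup T}-P_T$ and $M_2=P_{S\cup T}-P_S$ have rank at most $k\bar d$, and
$$\begin{aligned}\mathcal G(T)-\mathcal G(S)={}&E_T+2\langle M_1X\beta^*,\epsilon\rangle+7\Delta_2(k_2-k_1)\\&+(\|M_1\epsilon\|_2^2-\operatorname{tr}M_1)-(\|M_2\epsilon\|_2^2-\operatorname{tr}M_2).\end{aligned}$$

By Laurent and Massart (2000, Lemma 1), each of the events $\chi_N^2-N>2\sqrt{Nt}+2t$ and $\chi_N^2-N<-2\sqrt{Nt}$ has probability at most $e^{-t}$. The cross term is $N(0,4E_T)$, so it is below $-E_T/2-4t$ with probability at most $e^{-t}$. Take $t=kL$. With probability at least $1-3e^{-kL}$,
$$\mathcal G(T)-\mathcal G(S)\ge\frac{E_T}2-6k\Delta_2+7\Delta_2(k_2-k_1)=\frac{E_T}2-13k_1\Delta_2+k_2\Delta_2.$$
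By (13) and the signal condition, the right side is positive.

At most $p^k$ sets differ from $S$ in exactly $k$ groups. The error probability is therefore at most $3\sum_{k\ge1}(pe^{-L})^k\le6pe^{-L}$ when $pe^{-L}\le1/2$. Otherwise the claimed bound is trivial. $\Box$

## 6 Discussions

The threshold (5) has two sources. The set $V_j$ records which signals the noise can hide, and $B_jK_{S_j}$ records the shrinkage passed on by the other relevant groups. Shrinkage also leaks into the irrelevant groups and raises the smallest usable penalty. For $q\ne2$ this leakage enlarges $V_j$ enough to turn the factor $\theta$ into $\theta^\nu$.

Several limits remain. The necessary conditions concern consistency that is uniform over signals of a given strength, and a particular $\beta^*$ may be easier. The noise is Gaussian, and the tuning uses $\sigma$. The constants in Section 4 depend on $q$. The selector of Section 5 is a benchmark, and we make no claim that it can be computed efficiently. We have not determined the minimax rate for $1<q<2$ when $\theta\gg((\log p)/d)^{1/4}$, although the rate of the estimator (1) is determined there.
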